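\documentclass{article}
\usepackage{a4,amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\QM}{\mathcal Q}
\newcommand{\Se}{\mathcal S}
\newcommand{\We}{\mathcal W}
\newcommand{\expn}{\operatorname{e}}
\newcommand{\ii}{\mathrm i}
\newcommand{\trace}{\operatorname{tr}}

\newtheorem{defn}{Definition}[section]
\newtheorem{lem}[defn]{Lemma}
\newtheorem{prop}[defn]{Proposition}
\newtheorem{kor}[defn]{Corollary}
\newtheorem{thm}[defn]{Theorem}

\title{Optimal strong and weak rates of linear model order reduction for L\'evy driven systems with wave fronts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Redmann and Freitag bounded the mean output error of balanced truncation (BT) for systems with additive L\'evy noise and applied the method to a damped cable. We determine the order of the smallest error of a linear time-invariant model of dimension $r$, for piecewise smooth impulse responses with a jump in some derivative. The cable is of this type if the two boundary values of its forcing profile do not cancel. Its optimal mean error has order $r^{-1}\E|L(1/r)|$, where $L$ is a scalar projection of the noise. The optimal order is $r^{-3/2}$ in every moment $q\geq2$ that the noise possesses, and $r^{-5/2}$ for the weak error at two or more times. BT is not optimal: this weak error is at least of order $r^{-2}$, and its error in moments $q>2$ is at least of order $r^{-1-1/q}$ if $L$ has jumps. For the law of the velocity at one time the optimal order is $r^{-5}$, while BT is still limited to $r^{-2}$. This last result assumes Wiener or subordinated Wiener noise, an analytic profile and a nondegeneracy condition, and it lets the reduced model use its own noise. All optimal rates are attained by explicit models.
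\end{abstract}

\paragraph{Keywords:} model order reduction, balanced truncation, lower bounds, weak error, L\'evy process, damped wave equation, difference sets.

\paragraph{AMS Subject Classifications}
Primary 93B11, 93E03, 60G51. Secondary 41A25, 42A10, 65C30.

\section{Introduction}

Monte Carlo simulation of a spatially discretised stochastic partial differential equation (SPDE) requires many solutions of a large system. In the linear case with additive noise this system is
\begin{equation}\label{full}
dx(t)=Ax(t)dt+BdM(t),\quad y(t)=Cx(t),\quad x(0)=0,
\end{equation}
where $M$ is a centred L\'evy process with covariance matrix $\QM=\E[M(1)M^T(1)]$. Model order reduction (MOR) replaces it by a reduced order model (ROM)
\begin{equation}\label{rom}
dx_r(t)=A_rx_r(t)dt+B_rdM_r(t),\quad y_r(t)=C_rx_r(t),\quad x_r(0)=0,
\end{equation}
with at most $r$ states. Usually $M_r=M$. We write $h(t)=C\expn^{At}B$ and $h_r(t)=C_r\expn^{A_rt}B_r$ for the impulse responses.

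Redmann and Freitag \cite{RF} adapted balanced truncation (BT) and singular perturbation approximation (SPA) to (\ref{full}). They proved
\begin{equation}\label{rfbound}
\sup_{t\in[0,T]}\E|y(t)-y_r(t)|\leq\big\|(h-h_r)\QM^{1/2}\big\|_{L^2(0,\infty)}
\end{equation}
and expressed the right hand side, for both methods, through the neglected Hankel singular values (HSVs). Optimisation based methods were developed in \cite{RF2}, and error bounds on Hilbert spaces in \cite{BHRR}. These works give upper bounds. They do not say how small the left hand side of (\ref{rfbound}) can be made. Moreover, the application that motivates \cite{RF} is the computation of expectations $\E\varphi(y(t))$, for which only the weak error matters. Weak rates are known for particular discretisations of SPDEs with L\'evy noise \cite{KLS}, but we know of no earlier result on the best weak rate of a model with $r$ states.

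In this paper we prove matching lower and upper bounds for both kinds of error when the $k$th derivative of $h$ has jumps, as is typical of wave propagation in one space dimension. We also show that BT loses a power of $r$ on the example of \cite{RF}.

The closest deterministic results are those of Glover, Lam and Partington \cite{GLP1,GLP2} on HSVs and rational approximation of delay systems. The mean square case of Theorem \ref{thm:strong} is in essence theirs. Our constructions use two further known ideas. Ismagilov \cite{Ism} and Maiorov \cite{Mai} discovered that a function with a corner is approximated better in the uniform norm by $r$ scattered frequencies than by the lowest $r$, and Maiorov obtained the order $r^{-3/2}$ with Gauss sums. The fact that $r$ frequencies can have about $r^2$ differences is exploited in sensor arrays \cite{PV} and in sparse sums of squares \cite{FSP}.

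\paragraph{Motivational example}
The cable studied in \cite{RF} is described by
\begin{equation}\label{cable}
\partial_t^2\mathcal Z+\alpha\,\partial_t\mathcal Z=\partial_\zeta^2\mathcal Z+f(\zeta)\dot M(t),\qquad
y(t)=\frac1{2\epsilon}\int_{\frac\pi2-\epsilon}^{\frac\pi2+\epsilon}\begin{pmatrix}\mathcal Z(t,\zeta)\\ \partial_t\mathcal Z(t,\zeta)\end{pmatrix}d\zeta,
\end{equation}
for $\zeta\in[0,\pi]$, with zero boundary and initial values, $\alpha>0$ and $0<\epsilon<\pi/2$. Suppose that $\QM>0$, that the row vector $f=(f_1,\ldots,f_m)$ is continuously differentiable and that
\begin{equation}\label{v}
v:=f(0)+f(\pi)\neq0.
\end{equation}
Table \ref{tab} lists our results for this system. Its last line concerns the velocity alone. It needs an analytic $f$, Wiener or subordinated Wiener noise and the nondegeneracy condition (\ref{cablend}), and the ROM may use up to $r$ noise components. In the other lines the optimal ROM uses the original noise and consists of reweighted eigenmodes of the cable.

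\begin{table}[h]
\centering
\begin{tabular}{|l|c|c|}
\hline
Error & Optimal order & Larger lower bound for BT\\
\hline\hline
$q$th moment, $1\leq q\leq2$ & $r^{-1}(\E|vM(1/r)|^q)^{1/q}$ & none proved\\
$q$th moment, $q>2$ (if finite) & $r^{-3/2}$ & $r^{-1-1/q}$ if $vM$ has jumps\\
weak, two or more times & $r^{-5/2}$ & $r^{-2}$\\
weak, one time & $r^{-5}$ & $r^{-2}$\\
\hline
\end{tabular}
\caption{Errors of ROMs of dimension $r$ for the cable (\ref{cable}).}\label{tab}
\end{table}

Section \ref{sec:general} contains the general lower bounds and the models that attain them. Section \ref{sec:wave} treats the cable and the limits of BT, and Section \ref{sec:example} specialises to the data used in \cite{RF}. Estimates for stochastic integrals and the arithmetic part of the construction are given in the appendices.

\section{Optimal reduction of linear systems with additive L\'evy noise}\label{sec:general}

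\subsection{Error measures and wave fronts}

Let $M$ be a square integrable centred L\'evy process in $\R^m$ with L\'evy measure $\nu$. We assume $\QM>0$, which can be arranged by restricting to the range of $\QM$. To include SPDEs, we describe the system by an impulse response $h$ with values in $\R^{p\times m}$ and set
\[
y(t)=\int_0^th(t-s)\,dM(s),\qquad t\in[0,T].
\]
Unless stated otherwise $T=\pi$. Other finite horizons reduce to this one by rescaling time.

We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|X\|_q=(\E|X|^q)^{1/q}$. The strong and weak errors of a ROM are
\begin{align*}
\Se_q&=\sup_{t\in[0,T]}\|y(t)-y_r(t)\|_q,\\
\We_j&=\sup\big|\E\varphi(y(s_1),\ldots,y(s_j))-\E\varphi(y_r(s_1),\ldots,y_r(s_j))\big|.
\end{align*}
The second supremum is over $s_1,\ldots,s_j\in[0,T]$ and over all $\varphi\in C^2(\R^{jp})$ whose Hessian has operator norm at most $1$. The error bounded in (\ref{rfbound}) is $\Se_1$.

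In $\Se_q$ we always take $M_r=M$. In $\We_j$ the noise $M_r$ may be any square integrable centred L\'evy process of any dimension, and we denote its covariance by $\QM_r$. All infima run over the real models (\ref{rom}) with at most $r$ states. The lower bounds do not need stability, and all models that we construct are asymptotically stable. Constants in $\lesssim$ and $\asymp$ may depend on the original system and on $q$ and $j$. They never depend on the ROM or on a dimension or discretisation parameter.

\begin{defn}
Let $k\geq1$ be an integer. A function $h$ on $[0,T]$ has \emph{fronts of order $k$} if
\[
h(t)=\sum_{i=1}^dJ_i\frac{(t-t_i)_+^k}{k!}+R(t)
\]
with $d\geq1$, distinct $t_i\in(0,T)$, $J_i\neq0$ and $R\in W^{k+1,\infty}(0,T)$. We then set $L=(J_1M,\ldots,J_dM)$. The fronts are \emph{nondegenerate} if one of the matrices $J_i\QM h^T(t_i)$ has a nonzero diagonal entry.
\end{defn}

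The function $\delta\mapsto\|L(\delta)\|_q$ is nondecreasing and subadditive. Hence $\|L(1/r)\|_q\gtrsim1/r$, and changing $r$ by a bounded factor changes $\|L(1/r)\|_q$ by a bounded factor. It is therefore enough to prove upper bounds for models with $O(r)$ states.

For the error kernel $e=h-h_r$, the integrals $\int_0^te(t-s)dM(s)$ and $\int_0^te\,dM$ have the same characteristic function. The second is a martingale, so
\begin{equation}\label{Sq}
\Se_q=\Big\|\int_0^Te\,dM\Big\|_q.
\end{equation}

\subsection{Lower bounds}

We begin with a converse to (\ref{rfbound}) that holds for every square integrable impulse response. It is stated for one output and can be applied to each row of $h$.

\begin{prop}\label{prop:hankel}
Let $p=1$, $1\leq q\leq2$ and $\delta>0$. Suppose $z\in\R^m$ satisfies $|wz|\leq\|wM(\delta)\|_q$ for all row vectors $w$. Let $I_0,\ldots,I_{2N-2}\subset[0,T]$ be consecutive intervals of length $\delta$, let $\eta_l$ be the mean of $hz$ over $I_l$, and let $s_1\geq s_2\geq\ldots$ be the singular values of $\mathcal H=(\eta_{a+b})_{a,b=0}^{N-1}$. Then every ROM satisfies
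\[
\Se_q^2\geq\frac1{8N}\sum_{i>r}s_i^2.
\]
\end{prop}
\begin{proof}
Let $\bar e_l$ be the mean of $e$ over $I_l$ and let $M(I_l)$ be the increment of $M$ over $I_l$. Increments over equal subintervals of $I_l$ are exchangeable. Hence the conditional expectation of $\int_0^Te\,dM$ given all $M(I_l)$ is $\sum_l\bar e_lM(I_l)$. Jensen's inequality, (\ref{Sq}) and Lemma \ref{lem:mom}(a) give
\[
8\Se_q^2\geq\sum_l\|\bar e_lM(\delta)\|_q^2\geq\sum_l|\bar e_lz|^2\geq\frac1N|\mathcal H-\mathcal H_r|^2,
\]
where $\mathcal H_r$ is formed from $h_r$ in the same way as $\mathcal H$ from $h$. Its entries are $C_r\expn^{A_ra\delta}\expn^{A_rb\delta}x$ for a fixed vector $x$, so its rank is at most $r$. The Eckart--Young theorem gives the result.
\end{proof}

\begin{prop}\label{prop:lower}
If $h$ has fronts of order $k$ and $1\leq q\leq2$, then every ROM satisfies $\Se_q\gtrsim r^{-k}\|L(1/r)\|_q$.
\end{prop}
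\begin{proof}
It suffices to treat one row of $h$ and one front $t_0$ at which this row has a jump $J\neq0$, and to prove the bound with $JM$ in place of $L$. Let $\delta=1/(Kr)$, where the integer $K$ is fixed below. The Hahn--Banach theorem provides $z$ as in Proposition \ref{prop:hankel} with
\[
Jz=\|JM(\delta)\|_q\geq\delta\|JM(1)\|_q>0.
\]
Choosing $w=z^T$ shows that $|z|\lesssim\sqrt\delta$.

Set $\kappa=k+1$ and $N=2r\kappa+1$, and let $t_0$ be the left endpoint of $I_{2r\kappa}$. For large $K$ the intervals lie in a fixed neighbourhood of $t_0$ that contains no other front. Let $\eta'$ be the $\kappa$th forward difference of the sequence $\eta$, and let
\[
\mathcal H'=(\eta'_{\kappa(a+b)})_{a,b=0}^{2r-1}.
\]
The contribution of $J(t-t_0)_+^k/k!$ to $\eta_l$ vanishes for $l<2r\kappa$. For $l\geq2r\kappa$ it is a polynomial of degree $k$ in $l$, with first value $Jz\,\delta^k/\kappa!$. Its contribution to $\mathcal H'$ is therefore $Jz\,\delta^k/\kappa!$ on the antidiagonal $a+b=2r-1$ and zero elsewhere. The rest of $h$ contributes $O(\delta^{k+1}|z|)$ to each entry.

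Thus, with $c$ independent of $K$ and $r$, the Frobenius distance of $\mathcal H'$ from the matrices of rank at most $r$ is at least
\[
\sqrt r\,\frac{Jz\,\delta^k}{\kappa!}-c\,r\delta^{k+3/2}=\sqrt r\,\delta^k\Big(\frac{Jz}{\kappa!}-\frac{c\,\delta}{\sqrt K}\Big)\geq\sqrt r\,\delta^k\frac{Jz}{2\,\kappa!},
\]
where we now fix $K$ large enough. The matrix $\mathcal H'$ arises from $\mathcal H$ by taking $\kappa$ row differences and passing to a submatrix. So its distance is at most $2^\kappa$ times that of $\mathcal H$. Proposition \ref{prop:hankel} yields $\Se_q\gtrsim\delta^k\|JM(\delta)\|_q\gtrsim r^{-k}\|JM(1/r)\|_q$.
\end{proof}

We call a scalar impulse response of a model with at most $r$ states an \emph{exponential sum of order $r$}. Taking $q=2$ and Wiener noise gives the following deterministic fact, cf.\ \cite{GLP2}.

\begin{kor}\label{kor:exp}
If a scalar function $\phi$ has fronts of order $k$, then $\|\phi-\phi_r\|_{L^2(0,T)}\gtrsim r^{-k-1/2}$ for all exponential sums $\phi_r$ of order $r$.
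\end{kor}

\begin{prop}\label{prop:weaklower}
If $h$ has fronts of order $k$, then every ROM, with any noise $M_r$, satisfies $\We_2\gtrsim r^{-k-3/2}$. If the fronts are nondegenerate, then also $\We_1\gtrsim r^{-2k-3}$.
\end{prop}
\begin{proof}
Passing to a suitable row, we assume $p=1$ and choose a front with jump $J\neq0$. Consider the symmetric function
\[
D(s,t)=h(s)\QM h^T(t)-h_r(s)\QM_rh_r^T(t).
\]
The test function $\varphi(x_1,x_2)=x_1x_2$ gives $|\int_0^sD(u,u+\tau)du|\leq\We_2$ whenever $s,\tau\geq0$ and $s+\tau\leq T$. So the integral of $D$ with respect to $u$ along any segment in $[0,T]^2$ parallel to the diagonal has modulus at most $2\We_2$. We cut the rectangle $[0,t]\times[0,b]$ into such segments. With $H(t)=\int_0^th$ and $H_r(t)=\int_0^th_r$ this gives
\begin{equation}\label{rect}
\sup_{t\in[0,T]}\big|H(t)\QM H^T(b)-H_r(t)\QM_rH_r^T(b)\big|\leq4T\,\We_2.
\end{equation}
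The function $b\mapsto J\QM H^T(b)$ is not identically zero, since its derivative of order $k+1$ jumps by $J\QM J^T>0$. Fix $b$ where it does not vanish. As a function of $t$, the first term in (\ref{rect}) then has fronts of order $k+1$. The second is an exponential sum of order $r+1$. Corollary \ref{kor:exp} proves the first claim.

For the second claim, $\varphi(x)=x^2/2$ gives
\begin{equation}\label{var}
\sup_{t\in[0,T]}\Big|\int_0^th\QM h^T-\int_0^th_r\QM_rh_r^T\Big|\leq2\We_1.
\end{equation}
The $k$th derivative of $h\QM h^T$ jumps by $2J_i\QM h^T(t_i)$ at $t_i$, so the first integral has fronts of order $k+1$. The function $h_r\QM_rh_r^T$ is an impulse response for the state matrix $A_r\otimes I+I\otimes A_r$. Hence the second integral is an exponential sum of order $r^2+1$, and Corollary \ref{kor:exp} applies again.
\end{proof}

\subsection{Construction of reduced order models}

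For a finite set $\Lambda\subset\Z$ and an integer $l\geq0$, let $\mathcal V(\Lambda,l)$ be the real span of the functions $t^a\expn^{-t}\cos\lambda t$ and $t^a\expn^{-t}\sin\lambda t$ with $\lambda\in\Lambda$ and $0\leq a\leq l$. If $A_r$ is differentiation on this space and $C_r$ is evaluation at zero, then $A_r$ is asymptotically stable and $C_r\expn^{A_rt}\phi=\phi(t)$. So a matrix function with $p$ rows and entries in $\mathcal V(\Lambda,l)$ is the impulse response of a ROM with at most $2p(l+1)|\Lambda|$ states, however many columns it has.

Fix a smooth even function $\chi$ with $0\leq\chi\leq1$ that equals $1$ on $[-1,1]$ and vanishes outside $(-2,2)$. For a $2\pi$-periodic function $F(t)=\sum_\ell\hat F(\ell)\expn^{\ii\ell t}$ let
\[
V_NF(t)=\sum_\ell\chi(\ell/N)\hat F(\ell)\expn^{\ii\ell t}.
\]
The error of $V_NF$ is concentrated near the fronts, which is favourable for moments below two.

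\begin{lem}\label{lem:smooth}
Let $F$ be $2\pi$-periodic with $F^{(k+1)}=\sum_{i=1}^dJ_i\delta_{t_i}+R$, where $k\geq1$ and $R\in L^\infty$. For $\gamma>0$ and $1\leq q\leq2$,
\[
\Big\|\int_0^\infty\expn^{-\gamma t}(F-V_NF)(t)\,dM(t)\Big\|_q\lesssim N^{-k}\sum_i\|J_iM(1/N)\|_q+N^{-k-1}.
\]
\end{lem}
\begin{proof}
We have $F-V_NF=\sum_iJ_i\Phi_N(\cdot-t_i)+R*\Phi_N$, where
\[
\Phi_N(t)=\frac1{2\pi}\sum_{\ell\neq0}\frac{1-\chi(\ell/N)}{(\ii\ell)^{k+1}}\expn^{\ii\ell t}.
\]
By Parseval's identity and It\^o's isometry, $R*\Phi_N$ contributes $O(N^{-k-1})$. The function $(1-\chi(\xi))\xi^{-k-1}$ and all its derivatives are integrable, so Poisson summation gives $|\Phi_N(t)|\lesssim N^{-k}(1+N|t|)^{-2}$ for $|t|\leq\pi$. Cut $[0,\infty)$ into intervals of length $1/N$. The suprema of $\expn^{-\gamma t}|\Phi_N(t-t_i)|$ over these intervals sum to $O(N^{-k})$. We apply Lemma \ref{lem:mom}(b) on each interval and add the results.
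\end{proof}

For higher moments and weak errors the error has to be spread out in time instead. The next lemma, proved in Appendix \ref{app:sparse}, achieves this. Case (i) is a version of Maiorov's construction \cite{Mai}. Case (ii) obtains the same accuracy, without a logarithmic loss, from the differences of only $O(\sqrt K)$ integers. We write $\Delta^{(-1)}$ for the periodic primitive with mean zero.

\begin{lem}\label{lem:sparse}
Let $N\in\mathbb N$, and let either (i) $K=N$ or (ii) $K=N^2$. There are real weights $w_\ell=w_{-\ell}$, equal to $1$ for $|\ell|\leq K$, with the following properties. In case (i) the support of $w$ has $O(N)$ elements. In case (ii) it lies in $\Lambda-\Lambda$ for a set $\Lambda\supset\{0,\ldots,N\}$ of $O(N)$ integers. If $F$ is $2\pi$-periodic and $F^{(k+1)}$ is a finite measure, $k\geq1$, then $\tilde F=\sum_\ell w_\ell\hat F(\ell)\expn^{\ii\ell t}$ and $\Delta=F-\tilde F$ satisfy
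\[
\|\Delta\|_{L^\infty}\lesssim K^{-k-1/2},\qquad\|\Delta^{(-1)}\|_{L^\infty}\lesssim K^{-k-3/2},\qquad\sum_\ell|\hat\Delta(\ell)|\lesssim K^{-k}.
\]
\end{lem}

\subsection{Sharp error bounds}

\begin{thm}\label{thm:strong}
Let $h$ have fronts of order $k$, let $1\leq q<\infty$ and $\E|M(1)|^q<\infty$. Then
\[
\inf\Se_q\asymp r^{-k}\,\|L(1/r)\|_{\min(q,2)}.
\]
In particular, $\inf\Se_q\asymp r^{-k-1/2}$ for $q\geq2$.
\end{thm}
\begin{proof}
The lower bound follows from Proposition \ref{prop:lower}, because $\Se_q$ is nondecreasing in $q$. The function $F(t)=\expn^th(t)$ has fronts of order $k$ with jumps $\expn^{t_i}J_i$. We extend it to a $2\pi$-periodic function that is of class $W^{k+1,\infty}$ away from these fronts.

For $q\leq2$, take $h_r=\expn^{-t}V_NF$ and apply (\ref{Sq}) and Lemma \ref{lem:smooth}. The term $N^{-k-1}$ is absorbed since $\|L(1/N)\|_q\gtrsim1/N$. For $q>2$, take $h_r=\expn^{-t}\tilde F$ from Lemma \ref{lem:sparse}(i). Then $\|e\|_{L^\infty}\lesssim N^{-k-1/2}$, and Lemma \ref{lem:mom}(c) applies. Both models have $O(N)$ states.
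\end{proof}

This identifies what is lost in (\ref{rfbound}). Its right hand side is at least $\Se_2\gtrsim r^{-k-1/2}$ for every ROM. If $L$ has a Gaussian part, then $\E|L(\delta)|\asymp\sqrt\delta$ by Jensen's inequality, and the optimal mean error has this order too. Otherwise, with $\nu_L$ the L\'evy measure of $L$,
\[
\E|L(\delta)|\leq\Big(\delta\int_{|x|\leq a}|x|^2\nu_L(dx)\Big)^{1/2}+2\delta\int_{|x|>a}|x|\,\nu_L(dx)\qquad\text{for all }a>0.
\]
The optimal mean error is then $o(r^{-k-1/2})$. It has order $r^{-k-1}$ if $L$ has finite variation.

\begin{thm}\label{thm:weak}
Let $h$ have fronts of order $k$ and let $j\geq2$. Then
\[
\inf\We_j\asymp r^{-k-3/2},
\]
and this order is attained with $M_r=M$.
\end{thm}
\begin{proof}
Since $\We_j\geq\We_2$, Proposition \ref{prop:weaklower} gives the lower bound. Take $h_r=\expn^{-t}\tilde F$ as in the previous proof, so that $e=\expn^{-t}\Delta$. Integration by parts gives $|\int_0^te|\lesssim N^{-k-3/2}$. Moreover, $\|e\|_{L^2}^2\lesssim N^{-2k-1}\leq N^{-k-3/2}$. Lemma \ref{lem:weak} completes the proof.
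\end{proof}

For the law at a single time, Proposition \ref{prop:weaklower} leaves room for twice this exponent. We now show that it can be reached. We call $M$ a \emph{subordinated Wiener process} if $M=W\circ S$, where $W$ is a Wiener process with covariance $\QM$ and $S$ is an independent nondecreasing L\'evy process with $\E S(1)=1$. This includes Wiener processes and the symmetric variance gamma and normal inverse Gaussian processes.

\begin{thm}\label{thm:one}
Let $p=1$ and let $M=W\circ S$ be a subordinated Wiener process. Suppose that $h$ has nondegenerate fronts of order $k$, and that $h=\rho h_0$ with a real polynomial $\rho$ and a row $h_0$ that has fronts of order $k$ and no zero in $[0,T]$. Then
\[
\inf\We_1\asymp r^{-2k-3}.
\]
This order is attained with $M_r=W_r\circ S$, where $W_r$ is a standard Wiener process of dimension at most $r$, independent of $S$.
\end{thm}

The factorisation exists whenever $h$ is analytic on each of the closed intervals into which the fronts cut $[0,T]$ and $h(t_i)\neq0$ for all $i$. In that case $h$ has finitely many zeros, all of finite order, and $\rho$ collects them.

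\begin{proof}
Only the upper bound remains to be shown. Extend $F=\expn^{2t}h_0\QM h_0^T$ to a positive $2\pi$-periodic function such that $F^{(k+1)}$ is a finite measure. Let $\tilde F=\sum_\ell c_\ell\expn^{\ii\ell t}$, $\Delta$ and $\Lambda$ be given by Lemma \ref{lem:sparse}(ii), with $K=N^2$.

We first write $\tilde F$ as a sum of squares. Let $c=\min F>0$ and fix $K_0$ with $\sum_{|\ell|>K_0}|\hat F(\ell)|\leq c/4$. For large $N\geq K_0$, the last estimate of Lemma \ref{lem:sparse} gives $s:=\sum_{|\ell|>K_0}|c_\ell|\leq c/2$. We have
\[
\tilde F(t)=\Big(\sum_{|\ell|\leq K_0}\hat F(\ell)\expn^{\ii\ell t}-s\Big)+\sum_{\ell>K_0}\big(2|c_\ell|+2\operatorname{Re}(c_\ell\expn^{\ii\ell t})\big).
\]
The first bracket is at least $c/4$. By the Fej\'er--Riesz theorem it is the squared modulus of a trigonometric polynomial with frequencies in $\{0,\ldots,K_0\}\subset\Lambda$. If $c_\ell\neq0$, then $\ell=\lambda-\lambda'$ with $\lambda,\lambda'\in\Lambda$, and
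\[
2|c_\ell|+2\operatorname{Re}(c_\ell\expn^{\ii\ell t})=|c_\ell|\,\Big|\frac{c_\ell}{|c_\ell|}\expn^{\ii\lambda t}+\expn^{\ii\lambda't}\Big|^2.
\]
Taking real and imaginary parts, we obtain a row $h_r$ with entries in $\mathcal V(\Lambda,\deg\rho)$ such that
\[
h_rh_r^T=\rho^2\expn^{-2t}\tilde F.
\]
It belongs to a ROM with $O(N)$ states. Replacing $B_r$ by $(B_rB_r^T)^{1/2}$ leaves $h_rh_r^T$ unchanged and makes the noise dimension equal to the state dimension.

Given $S$, the output $y(t)$ is centred Gaussian with variance $\int_0^t(h\QM h^T)(t-u)\,dS(u)$, and the same holds for $y_r(t)$ with $h_rh_r^T$. For each fixed $t$, these outputs therefore have the same laws as those of two systems driven by one scalar process $W_1\circ S$, with impulse responses $\rho\expn^{-t}\sqrt F$ and $\rho\expn^{-t}\sqrt{\tilde F}$. Since $F,\tilde F\geq c/4$, the difference of these responses is
\[
e=\frac{\rho\expn^{-t}}{2\sqrt F}\,\Delta+O(\Delta^2).
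\]
The factor in front of $\Delta$ is Lipschitz continuous, so integration by parts gives $|\int_0^te|\lesssim K^{-k-3/2}+K^{-2k-1}$. Also $\|e\|_{L^2}^2\lesssim K^{-2k-1}$. Lemma \ref{lem:weak} yields $\We_1\lesssim K^{-k-3/2}=N^{-2k-3}$.
\end{proof}

\section{The damped wave equation with L\'evy noise}\label{sec:wave}

In this section we consider the cable (\ref{cable}) with $f\in C^1([0,\pi])$ satisfying (\ref{v}). All statements hold both for the full output and for the velocity alone.

\subsection{Fronts and optimal modal models}\label{sec:modal}

Let $g_\ell$ solve $g_\ell''+\alpha g_\ell'+\ell^2g_\ell=0$ with $g_\ell(0)=0$ and $g_\ell'(0)=1$. Expanding the mild solution in a sine series gives
\begin{equation}\label{modes}
h=\sum_{\ell\geq1}\begin{pmatrix}g_\ell\\ g_\ell'\end{pmatrix}a_\ell,\qquad a_\ell=\frac{2\sin(\ell\pi/2)\sin(\ell\epsilon)}{\pi\ell\epsilon}\int_0^\pi f(\zeta)\sin(\ell\zeta)\,d\zeta=O(\ell^{-2}).
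\end{equation}
The spectral Galerkin system of even dimension $n$ used in \cite{RF} keeps the terms with $\ell\leq n/2$. We denote its impulse response by $h_{[n]}$, and the two rows of $h$ by $h^1$ and $h^2$.

If $\tilde f$ is the odd $2\pi$-periodic extension of $f$, then
\[
F(t):=\sum_{\ell\geq1}a_\ell\cos\ell t=\frac1{4\epsilon}\int_{\frac\pi2-\epsilon}^{\frac\pi2+\epsilon}\big(\tilde f(\zeta+t)+\tilde f(\zeta-t)\big)d\zeta.
\]
Hence $F'$ is piecewise continuously differentiable. Its only jumps in $[0,\pi]$ occur at $t_\pm=\pi/2\pm\epsilon$ and equal $\pm v/(2\epsilon)$. The classical solution formula for the telegraph equation reads
\[
g_\ell(t)=\int_0^t\mathcal K(t,u)\cos(\ell u)\,du,\qquad\mathcal K(t,u)=\expn^{-\alpha t/2}I_0\Big(\frac\alpha2\sqrt{t^2-u^2}\Big),
\]
where $I_0$ is the modified Bessel function. The kernel $\mathcal K$ is entire, and
\begin{equation}\label{trans}
h^1(t)=\int_0^t\mathcal K(t,u)F(u)du,\qquad h^2(t)=\expn^{-\alpha t/2}F(t)+\int_0^t\partial_t\mathcal K(t,u)F(u)du.
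\end{equation}
So $h$ has fronts of order $1$ at $t_\pm$, and $|L|$ is a positive multiple of $|vM|$. Theorems \ref{thm:strong} and \ref{thm:weak} give the first three optimal orders in Table \ref{tab}. If $f$ is analytic on $[0,\pi]$, then $h^2$ is analytic on each closed piece. If also
\begin{equation}\label{cablend}
v\QM h^2(t_-)^T\neq0\quad\text{and}\quad v\QM h^2(t_+)^T\neq0,
\end{equation}
then Theorem \ref{thm:one} gives the fourth order for subordinated Wiener noise.

For $\ell>\alpha$ we have $g_\ell(t)=\expn^{-\alpha t/2}\sin(\omega_\ell t)/\omega_\ell$ with $\omega_\ell=(\ell^2-\alpha^2/4)^{1/2}$. Since $\omega_{\ell+1}-\omega_\ell\geq1$, Ingham's upper inequality \cite{Ing}, summed over unit intervals, gives for every $\gamma>0$
\begin{equation}\label{ingham}
\Big\|\expn^{-\gamma t}\sum_{\ell>\alpha}c_\ell\expn^{\pm\ii\omega_\ell t}\Big\|_{L^2(0,\infty)}^2\lesssim\sum_\ell|c_\ell|^2.
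\end{equation}
BT is designed for an infinite horizon. The next result shows that the first three rates in Table \ref{tab} do not rely on a finite one, and that they can be attained within the mechanical structure of (\ref{cable}).

\begin{prop}\label{prop:modal}
For the cable, the orders in Theorems \ref{thm:strong} and \ref{thm:weak} are attained uniformly in $T>0$ by the ROM
\[
h_r=\sum_{\ell\geq1}w_\ell\begin{pmatrix}g_\ell\\ g_\ell'\end{pmatrix}a_\ell
\]
with $O(N)$ states. Here $w_\ell=\chi(\ell/N)$ for $\Se_q$ with $q\leq2$, and $w$ is taken from Lemma \ref{lem:sparse}(i) in the other cases.
\end{prop}
\begin{proof}
Let $N>\alpha$, $d_\ell=(1-w_\ell)a_\ell$ and $\Delta=\sum_\ell d_\ell\cos\ell t$. For both choices of $w$ we have $d_\ell=0$ for $\ell\leq N$ and $\sum|d_\ell|\lesssim N^{-1}$. Inserting $\omega_\ell=\ell-\alpha^2/(8\ell)+O(\ell^{-3})$ into $g_\ell$ and $g_\ell'$ gives, uniformly in $t\geq0$,
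\[
\expn^{\alpha t/2}e(t)=\begin{pmatrix}0\\1\end{pmatrix}\Delta(t)+\begin{pmatrix}1\\ \alpha^2t/8-\alpha/2\end{pmatrix}\Delta^{(-1)}(t)+O\big((1+t)^2N^{-3}\big).
\]
For the first choice, Lemma \ref{lem:smooth} handles the first term. The other terms contribute $O(N^{-2})$ by It\^o's isometry.

For the second choice, Lemma \ref{lem:sparse} gives $|e(t)|\lesssim N^{-3/2}\expn^{-\alpha t/4}$ and $\sup_t|\int_0^te|\lesssim N^{-5/2}$. Since $\sum\ell^2|a_\ell|^2<\infty$, (\ref{ingham}) with $\gamma=\alpha/4$ shows that $h'\in L^1(0,\infty)$. Lemmas \ref{lem:mom}(c) and \ref{lem:weak}, whose constants do not depend on $T$, give the result.
\end{proof}

The second model keeps the lowest $N$ modes and, in each higher dyadic range, a few modes whose numbers are plus or minus a square modulo a prime. Its weights do not depend on $f$, $\alpha$, $\epsilon$ or the noise.

\subsection{Lower bounds for BT}

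The version of BT in \cite{RF} uses the solutions of $AP+PA^T=-B\QM B^T$ and $A^TQ+QA=-C^TC$. Unreachable and unobservable states are removed, coordinates with $P=Q=\Sigma=\operatorname{diag}(\sigma_1,\sigma_2,\ldots)$ are chosen, and the first $r$ of them are kept, where $\sigma_r>\sigma_{r+1}$. The HSVs $\sigma_i$ are the singular values of the Hankel operator $\Gamma$ on $L^2(0,\infty)$ with kernel $h(t+s)\QM^{1/2}$. We write $\Gamma''$ for the operator with kernel $h''(t+s)\QM^{1/2}$.

The following lemma holds for every asymptotically stable system (\ref{full}). It limits the frequencies that BT can use.

\begin{lem}\label{lem:band}
The ROM obtained by BT has a realisation with $A_r+A_r^T=-C_r^TC_r$, with $|B_r\QM^{1/2}|\leq\|h\QM^{1/2}\|_{L^2(0,\infty)}$ and with operator norm
\[
\|A_r\|\leq\min\Big\{\big(2\|\Gamma''\|/\sigma_r\big)^{1/2},\ \max_{\lambda\in\sigma(A)}|\lambda|+2|\trace A|\Big\}.
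\]
\end{lem}
\begin{proof}
Passing to a minimal realisation does not increase the right hand side. We rescale the balanced coordinates so that $Q=I$ and $P=\Sigma^2$. This diagonal scaling commutes with truncation. Now $A+A^T=-C^TC$, and $x\mapsto C\expn^{At}x$ is an isometry into $L^2(0,\infty)$. This gives the first two statements.

The isometry maps the unit vectors to the left singular vectors of $\Gamma$. So if $x$ lies in the span of the first $r$ unit vectors, then $u=C\expn^{At}x$ equals $\Gamma\psi$ with $\|\psi\|_{L^2}\leq|x|/\sigma_r$, and $u''=\Gamma''\psi$. The inequality $\|u'\|_{L^2}^2\leq2\|u\|_{L^2}\|u''\|_{L^2}$ on the half-line \cite[Theorem 259]{HLP} yields
\[
|A_rx|^2\leq|Ax|^2=\|u'\|_{L^2}^2\leq2\|\Gamma''\|\,|x|^2/\sigma_r.
\]
For the other bound, bring $A$ into Schur form. Its strictly upper triangular part is then that of the transformed matrix $-C^TC$. The norm of this part is at most $|C^TC|\leq\trace(C^TC)=2|\trace A|$, and $\|A_r\|\leq\|A\|$.
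\end{proof}

We also need a classical estimate of Bernstein and Nikolskii type, for which we include a short proof.

\begin{lem}\label{lem:poly}
Let a scalar function $\phi$ have fronts of order $k$ and let $1\leq q\leq\infty$. Then $\|\phi-\rho\|_{L^q(0,T)}\gtrsim D^{-k-1/q}$ for all $D\geq1$ and all polynomials $\rho$ of degree at most $D$.
\end{lem}
\begin{proof}
Let $t_0$ be a front, let $\eta>0$ be small and define
\[
\mathcal T\phi(\theta)=\phi(t_0+\eta\sin\theta)\cos\theta\,(1+\cos\theta).
\]
The map $\mathcal T$ is bounded from $L^q(0,T)$ to $L^q(-\pi,\pi)$, and $\mathcal T\rho$ is a trigonometric polynomial of degree at most $D+2$. The last factor removes the front at $\theta=\pi$, so $(\mathcal T\phi)^{(k+1)}$ is a nonzero multiple of $\delta_0$ plus a bounded function. By the Riemann--Lebesgue lemma, $\ell^{k+1}\widehat{\mathcal T\phi}(\ell)$ has a nonzero limit as $\ell\to\infty$.

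Let $\mathcal F_D(\theta)=\sum_{|\ell|<D}(1-|\ell|/D)\expn^{\ii\ell\theta}$ be the Fej\'er kernel. For large $D$, the integral of $\mathcal T(\phi-\rho)\expn^{-3\ii D\theta}\mathcal F_D$ does not depend on $\rho$ and has modulus $\gtrsim D^{-k}$. For the conjugate exponent $q'$ we have $\|\mathcal F_D\|_{L^{q'}}\lesssim D^{1/q}$. H\"older's inequality gives the claim for large $D$, and hence for all $D$.
\end{proof}

\begin{thm}\label{thm:bt}
Apply BT of order $r$ to the Galerkin system of any dimension $n$, and measure the errors against the output of (\ref{cable}). With constants independent of $n$ and $r$, the following hold.
\begin{itemize}
\item[(a)] $\We_2\gtrsim r^{-2}$.
\item[(b)] If (\ref{cablend}) holds, then $\We_1\gtrsim r^{-2}$, already for the variance of the velocity.
\item[(c)] If $q>2$, $\E|M(1)|^q<\infty$ and $vM$ has jumps, then $\Se_q\gtrsim r^{-1-1/q}$.
\end{itemize}
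\end{thm}
\begin{proof}
Let $\Gamma$ and $\Gamma_n$ be the Hankel operators of $h$ and $h_{[n]}$. For $\ell>\alpha$, the $\ell$th term of (\ref{modes}) is a combination of two exponentials $\expn^{\mu t}$ with coefficients $O(\ell^{-2})$, where $\mu=-\alpha/2\pm\ii\omega_\ell$ and $|\mu|=\ell$. Writing $\expn^{\mu(t+s)}=\expn^{\mu t}\expn^{\mu s}$ and using (\ref{ingham}) in both variables, we obtain
\begin{equation}\label{gal}
\|\Gamma_n''\|\lesssim1,\qquad\|\Gamma-\Gamma_n\|\lesssim n^{-2}.
\end{equation}
Moreover, (\ref{ingham}) gives $\|h-h_{[n]}\|_{L^2(0,\infty)}\lesssim n^{-3/2}$.

Next we check that $\sigma_r(\Gamma)\gtrsim r^{-2}$, cf.\ \cite{GLP1}. Choose a unit vector $z$ with $v\QM^{1/2}z\neq0$ and set $\phi=h^2\QM^{1/2}z$. Near $t_-$, $\phi''$ is $\gamma\delta_{t_-}$ plus a bounded function, with $\gamma\neq0$. For smooth real $u$ supported within distance $\eta$ of $t_-/2$,
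\[
\iint u''(t)\,\phi(t+s)\,u(t_--s)\,ds\,dt=(\gamma+O(\eta))\|u\|_{L^2}^2.
\]
Fix a small $\eta$. On the span of $r$ disjoint translates of a bump scaled to width $2\eta/r$ we have $\|u''\|_{L^2}\lesssim r^2\|u\|_{L^2}$. Hence $\Gamma$ is bounded below by a multiple of $r^{-2}$ on the $r$-dimensional space of the functions $u(t_--\cdot)z$.

By (\ref{gal}) there is a constant $c_1$ such that $\sigma_r(\Gamma_n)\gtrsim r^{-2}$ for $n\geq c_1r$. We use the first bound of Lemma \ref{lem:band} in this case, and the second, which is $O(n)$, otherwise. In both cases
\[
\|A_r\|\lesssim r,\qquad\|C_r\|\lesssim\sqrt r,\qquad|B_r|\lesssim1,\qquad\|\expn^{A_rt}\|\leq1.
\]
So $|h_r|\lesssim\sqrt r$. Since $\sum_{i>D}x^i/i!\leq\expn^{-D}\exp(\expn x)$ for $x\geq0$, the Taylor polynomial of $h_r$ of a suitable degree $D\asymp r$ approximates $h_r$ on $[0,\pi]$ within $O(\sqrt r\expn^{-r})$.

Consider (\ref{rect}) and (\ref{var}) for the velocity. The terms that come from the ROM are within $O(r\expn^{-r})$ of polynomials of degree $O(r)$. The terms that come from $h$ have fronts of order $2$, where for (\ref{var}) we use (\ref{cablend}). Lemma \ref{lem:poly} with $q=\infty$ proves (a) and (b) for large $r$.

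For (c), let $c(z)$ be the infimum of $D^{q+1}\|h^2z-\rho\|_{L^q}^q$ over all $D\geq1$ and all polynomials $\rho$ of degree at most $D$. This is an upper semicontinuous function of $z$, and it is positive for $vz\neq0$ by Lemma \ref{lem:poly}. As $vM$ has jumps, $\int c\,d\nu>0$. Lemma \ref{lem:mom}(c) and the triangle inequality in $L^q(dt\otimes\nu)$ give
\[
\Se_q\gtrsim D^{-1-1/q}\Big(\int c\,d\nu\Big)^{1/q}-O(\sqrt r\expn^{-r}).
\]
This proves (c) for large $r$. The remaining values of $r$ are covered in all three cases by Propositions \ref{prop:lower} and \ref{prop:weaklower}.
\end{proof}

\section{The example of Redmann and Freitag}\label{sec:example}

The experiments in \cite{RF} use $\alpha=2$, $T=\pi$,
\[
f_1(\zeta)=2\expn^{-(\zeta-\pi/2)^2},\qquad f_2(\zeta)=\sin(\zeta)\expn^{-(\zeta-\pi/2)^2},
\]
a scaled Wiener process $M_1$ and an independent compound Poisson process $M_2$ with uniformly distributed jumps. This noise is not a subordinated Wiener process, but its components can be treated separately.

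\begin{kor}
For these data and every sufficiently small fixed $\epsilon>0$, the following hold.
\begin{itemize}
\item[(a)] The optimal mean error $\Se_1$ has order $r^{-3/2}$. The Galerkin system of dimension $r$ already attains this order.
\item[(b)] For the velocity there are ROMs, driven by $M_2$ and a Wiener process of dimension at most $r$, with $\We_1\lesssim r^{-9/2}$. BT satisfies $\We_1\gtrsim r^{-2}$.
\end{itemize}
\end{kor}
\begin{proof}
Here $v=(4\expn^{-\pi^2/4},0)$, so $vM$ is Gaussian. Part (a) follows from Theorem \ref{thm:strong} and $\|h-h_{[n]}\|_{L^2}\lesssim n^{-3/2}$.

Since $\QM$ is diagonal, (\ref{cablend}) says that the first entry $h^2_1$ of $h^2$ does not vanish at $t_\pm$. The power series of $I_0$ shows that $I_0'(x)/x\leq I_0(x)/2$ and $I_0(x)\geq1$. Hence $\expn^t\partial_t\mathcal K(t,u)\leq-(1-t/2)$ for $0\leq u\leq t\leq2$. As $\epsilon\to0$, the first entry $F_1$ of $F$ converges boundedly to $2\expn^{-u^2}$ on $(0,\pi/2)$, and $F_1(t_\pm)\to\mp2\expn^{-\pi^2/4}$. By (\ref{trans}),
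\[
\limsup_{\epsilon\to0}\ \expn^{t_\pm}h^2_1(t_\pm)\leq2\expn^{-\pi^2/4}-2\Big(1-\frac\pi4\Big)\int_0^{\pi/2}\expn^{-u^2}du<0.17-0.28<0,
\]
because the integral exceeds $2/3$. So (\ref{cablend}) holds for small $\epsilon$, and Theorem \ref{thm:bt}(b) gives the bound for BT.

The velocity is the sum of two independent processes. For the one driven by $M_1$, Theorem \ref{thm:one} gives $\We_1\lesssim r^{-5}$. We have $f_2(0)=f_2(\pi)=0$ and $f_2''(0)=f_2''(\pi)\neq0$, so the calculation in Section \ref{sec:modal} shows that $h^2_2$ has fronts of order $3$. Theorem \ref{thm:weak} gives $\We_1\leq\We_2\lesssim r^{-9/2}$ for the process driven by $M_2$. Replacing one summand at a time shows that the two errors at most add, because translates of admissible test functions are admissible.
\end{proof}

\section{Conclusions}

For impulse responses with fronts we have found the optimal order of linear time-invariant MOR in every finite moment $q\geq1$ and for the weak error at two or more times. The bound (\ref{rfbound}) can certify the optimal order of the mean error exactly when the noise carried by the fronts has a Gaussian part. Under the assumptions of Theorem \ref{thm:one}, the weak exponent doubles when only one-time laws are required. On the cable, BT uses frequencies of size $O(r)$ only. For this reason it misses the optimal weak orders and, if $vM$ has jumps, the optimal order in moments above two.

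We have not decided whether BT attains the optimal order for $q\leq2$, and for SPA we have only the lower bounds that hold for all ROMs. The results are asymptotic in $r$, and we make no claim about the dimension at which the new models overtake BT.

\appendix

\section{Estimates for stochastic integrals}

All integrands below are deterministic, and no constant depends on $T$.

\begin{lem}\label{lem:mom}
\begin{itemize}
\item[(a)] If $1\leq q\leq2$ and the $X_l$ are independent centred real random variables, then $8\|\sum_lX_l\|_q^2\geq\sum_l\|X_l\|_q^2$.
\item[(b)] If $1\leq q\leq2$, $J$ is a matrix and $\phi$ is a scalar function on an interval $I$ of length $\delta$, then $\|\int_I\phi\,J\,dM\|_q\leq4\|\phi\|_{L^\infty}\|JM(\delta)\|_q$.
\item[(c)] If $q\geq2$ and $\E|M(1)|^q<\infty$, then
\[
\int_0^T\!\!\int|e(t)z|^q\nu(dz)dt\lesssim\Big\|\int_0^Te\,dM\Big\|_q^q\lesssim\|e\|_{L^2}^q+\|e\|_{L^q}^q.
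\]
\end{itemize}
\end{lem}
\begin{proof}
Inserting independent random signs into a sum of independent centred variables changes its norm by a factor between $1/2$ and $2$ \cite[Lemma 6.3]{LT}. Khintchine's inequality with constant $1/\sqrt2$ then gives $8\|\sum X_l\|_q^2\geq\|\sum X_l^2\|_{q/2}$. The reverse Minkowski inequality for the exponent $q/2\leq1$ proves (a).

For step functions, (b) follows by inserting signs, applying the contraction principle \cite[Theorem 4.4]{LT} and removing the signs. The general case follows by approximation in $L^2$.

The upper bound in (c) is Kunita's inequality \cite[Section 4.4]{App}. For the lower bound, the Burkholder--Davis--Gundy and Doob inequalities bound the middle term from below by a multiple of $\E(\sum_t|e(t)\Delta M(t)|^2)^{q/2}$, where $\Delta M(t)$ is the jump at $t$. This is at least $\E\sum_t|e(t)\Delta M(t)|^q$, which is the left hand side.
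\end{proof}

The next lemma follows the duality approach to weak errors, see \cite{CKL}. It shows that to first order only the primitive of the error kernel matters.

\begin{lem}\label{lem:weak}
Let $h$ be absolutely continuous and $e\in L^2(0,T)$. For the outputs with impulse responses $h$ and $h-e$, both driven by $M$,
\[
\We_j\leq c\Big(\big(\|h\|_{L^\infty}+\|h'\|_{L^1}\big)\sup_{t\in[0,T]}\Big|\int_0^te\Big|+\|e\|_{L^2}^2\Big),
\]
where $c$ depends only on $j$ and $\QM$.
\end{lem}
\begin{proof}
Let $U(s)$ be the matrix obtained by stacking $h(s_i-s)1_{\{s\leq s_i\}}$ for $i=1,\ldots,j$, and let $E(s)$ be formed from $e$ in the same way. Set $Y=\int_0^TU\,dM$ and $Z=\int_0^TE\,dM$. By Taylor's formula,
\[
|\E\varphi(Y)-\E\varphi(Y-Z)|\leq|\E\langle\nabla\varphi(Y),Z\rangle|+\tfrac12\E|Z|^2,
\]
and $\E|Z|^2\leq j\trace(\QM)\|e\|_{L^2}^2$.

Split $M$ into its Gaussian part, with covariance $\QM_W$, and its compensated jumps. For the first part we use Gaussian integration by parts. For the second we use the Mecke duality formula \cite{LP}: for a square integrable functional $\Psi$ and $u\in L^2(ds\otimes\nu)$, the expectation of $\Psi$ times the compensated Poisson integral of $u$ equals $\iint u(s,z)\,\E[D_{s,z}\Psi]\,\nu(dz)ds$. Here $D_{s,z}\Psi$ is the change in $\Psi$ when a jump $z$ is added at time $s$. Such a jump turns $Y$ into $Y+U(s)z$. Thus
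\[
\E\langle\nabla\varphi(Y),Z\rangle=\int_0^T\trace\big(\Theta(U(s))E^T(s)\big)ds,
\]
where
\[
\Theta(X)=\E[\nabla^2\varphi(Y)]X\QM_W+\int\E\big[\nabla\varphi(Y+Xz)-\nabla\varphi(Y)\big]z^T\nu(dz).
\]
The map $\Theta$ vanishes at zero and has Lipschitz constant at most $\trace\QM$. So the supremum and the total variation of $\Theta\circ U$ are bounded by a multiple of $\|h\|_{L^\infty}+\|h'\|_{L^1}$. Also $|\int_0^sE|\leq2\sqrt j\sup_t|\int_0^te|$. Integration by parts in $s$ gives the result.
\end{proof}

\section{Proof of Lemma \ref{lem:sparse}}\label{app:sparse}

For a probability measure $\mu$ on $\Z_n=\Z/n\Z$, let $\hat\mu(a)=\sum_x\mu(x)\expn^{-2\pi\ii ax/n}$, and call $\max_{a\neq0}|\hat\mu(a)|$ its \emph{bias}. Character sums are a standard source of measures with small support and small bias, see for example \cite{Katz}.

\begin{lem}\label{lem:bias}
Let $\wp$ be an odd prime and $u$ an integer with $2\leq2u\leq\wp$. There are probability measures with at most $2u$ atoms (i) on $\Z_\wp$ with bias at most $\sqrt\wp/u$, and (ii) on $\Z_{\wp(\wp-1)}$ with bias at most $2\sqrt\wp/u$.
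\end{lem}
\begin{proof}
Let $X=X_1+X_2-1$, where $X_1$ and $X_2$ are independent and uniform on $\{1,\ldots,u\}$. Then $X\neq0$ in $\Z_\wp$. Write $\mathbb P(X=x)=\sum_{b\in\Z_\wp}\gamma_b\expn^{2\pi\ii bx/\wp}$. Parseval's identity for the law of $X_1$ gives $\sum_b|\gamma_b|=1/u$.

For (i), take the law of $X^2$. For $a\neq0$ the Gauss sum $\sum_x\expn^{2\pi\ii(ax^2+bx)/\wp}$ has modulus $\sqrt\wp$, and the bound follows.

For (ii), take the law of $(X^{-1},X)$ in the product of the additive and the multiplicative group modulo $\wp$. This product is cyclic of order $\wp(\wp-1)$. Its nontrivial characters correspond to pairs $(a,\psi)\neq(0,1)$ of a residue and a multiplicative character. For all such pairs and all $b$,
\[
\Big|\sum_{x\neq0}\psi(x)\expn^{2\pi\ii(ax^{-1}+bx)/\wp}\Big|\leq2\sqrt\wp.
\]
For $ab\neq0$ this is Weil's bound for twisted Kloosterman sums \cite{Weil}. Otherwise the sum is a Gauss sum, $-1$ or $0$. Summing against $\gamma_b$ completes the proof.
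\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:sparse}]
For $l\geq0$ let $K_l=2^lK$ and $F_l=V_{2K_l}F-V_{K_l}F$, so that $F=V_KF+\sum_lF_l$. The frequencies of $F_l$ satisfy $K_l<|\ell|<4K_l$, and its Fourier coefficients are $O(K_l^{-k-1})$. For $s=-1,0,1$, the function $F_l^{(s)}$ is the convolution of the measure $F^{(k+1)}$ with the periodisation of $K_l^{s-k}\Psi_s(K_l\,\cdot)$, where $\Psi_s$ is a fixed Schwartz function. Hence
\begin{equation}\label{block}
\|F_l^{(s)}\|_{L^1}\lesssim K_l^{s-k-1},\qquad s=-1,0,1.
\end{equation}

Let $u_l=\lfloor2^{-l/8}N\rfloor$. For each $l$ with $u_l\geq1$ we choose a symmetric probability measure $\mu_l$ on a group $\Z_{n_l}$, using Bertrand's postulate and Lemma \ref{lem:bias} with $u=u_l$.
\begin{itemize}
\item[(i)] Let $n_l$ be a prime in $(2K_l,4K_l]$, and let $\mu_l$ be the average of the first measure and its reflection. Its bias is $O(2^{5l/8}N^{-1/2})$.
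\item[(ii)] Let $\wp$ be a prime in $(2\sqrt{K_l},4\sqrt{K_l}]$ and $n_l=\wp(\wp-1)$. Let $\mu_l$ be the law of the difference of two independent samples from the second measure. Its bias is at most $4\wp/u_l^2=O(2^{3l/4}N^{-1})$.
\end{itemize}
In both cases $2K_l\leq n_l\leq16K_l$, and the bias is $O(\beta_l)$ with $\beta_l=2^{3l/4}K^{-1/2}$. Define
\[
\tilde F_l(t)=\sum_\ell n_l\,\mu_l(\ell\bmod n_l)\hat F_l(\ell)\expn^{\ii\ell t}=\sum_{a=0}^{n_l-1}\hat\mu_l(a)\,F_l\Big(t+\frac{2\pi a}{n_l}\Big).
\]
Set $\tilde F_l=0$ if $u_l=0$, and let $\tilde F=V_KF+\sum_l\tilde F_l$. This defines finitely supported real even weights $w_\ell$ that do not depend on $F$ and equal $1$ for $|\ell|\leq K$.

The term $a=0$ in $\tilde F_l$ is $F_l$. Every smooth periodic $G$ satisfies
\[
\sum_{a=0}^{n-1}|G(t+2\pi a/n)|\leq\frac n{2\pi}\|G\|_{L^1}+\|G'\|_{L^1}.
\]
Applying this to $F_l$ and $F_l^{(-1)}$ and using (\ref{block}), we obtain
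\[
\|F_l-\tilde F_l\|_{L^\infty}\lesssim\beta_lK_l^{-k},\qquad\|(F_l-\tilde F_l)^{(-1)}\|_{L^\infty}\lesssim\beta_lK_l^{-k-1}.
\]
If $u_l=0$, then $\beta_l\geq1$, and the same bounds follow from the size of the Fourier coefficients. Since $k\geq1>3/4$, summation over $l$ proves the first two estimates.

Each residue class modulo $n_l$ meets $(-4K_l,4K_l)$ at most four times. So the moduli of the Fourier coefficients of $\tilde F_l$, like those of $F_l$, sum to $O(K_l^{-k})$. This proves the third estimate.

It remains to describe the support of $w$. In case (i) it has at most $4N+16\sum_lu_l=O(N)$ elements. In case (ii), let $\Lambda$ consist of the sets $\{0,1,\ldots,N\}$ and $\{0,N,2N,\ldots,2N^2\}$ together with, for each $l$ with $u_l\geq1$, all integers in $[-2n_l,3n_l]$ that represent an atom of the measure from Lemma \ref{lem:bias}(ii). Then $|\Lambda|=O(N)$. Every $\ell$ with $|\ell|<2N^2$ is a difference of elements of the first two sets. A frequency $\ell$ of $\tilde F_l$ is congruent to a difference $x-x'$ of two atoms. Choosing $x'\in[0,n_l)$, we have $x'\in\Lambda$ and $x'+\ell\in\Lambda$, because $|\ell|<2n_l$. Thus $\ell\in\Lambda-\Lambda$.
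\end{proof}

\end{document}
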